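# Sharp Limits on the Hiring Feedback Loop Beyond Normal Skills

Claude

*Autonomous unpublished manuscript*

Baek and Makhdoumi model a firm whose evaluation noise for a group has variance $m^{-b}$, where $m$ is the mass of its latest hires from that group. With normal skills, hiring converges, larger groups fare better, and a stronger intervention never hurts. We determine how far these conclusions extend when only the skill distribution changes. For sufficiently large groups and small hiring rates, distributions arbitrarily close to normal can approximate, after rescaling and on any bounded range, every smooth hiring map that vanishes near zero. If the skill density is nonincreasing above the hiring threshold, exactly one restriction appears: the elasticity of the hiring rate in signal precision cannot fall below $-1$. For this class of distributions, convergence is guaranteed if and only if $b\le1$. The same condition is necessary and sufficient to guarantee that a larger group can be stably hired whenever a smaller one can. For $b\le 1$, we also give a tight bound on how far an intervention can safely overshoot. For every $b$, there are nearly normal unimodal skills under which one round of demographic parity raises a stably hired group's hiring rate and thereby drives it to zero. Finally, with two skill types, one of them rare, a group can be stably hired at close to any prescribed rate below one half while a larger, otherwise identical group is excluded from almost every initial state.

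## 1. Introduction

A firm that hires few people from a group learns little about how to evaluate them, and may then hire fewer still. Baek and Makhdoumi (henceforth BM) formalize this mechanism in a dynamic version of the model of Phelps (1972). Their analysis supports three conclusions.

1. **Convergence.** Hiring settles at a steady state, however slowly the firm's noise adjusts.
2. **Group size.** A larger group finds it easier to sustain a positive hiring rate.
3. **Interventions.** If a favorable steady state exists, every sufficiently large temporary increase in hiring leads to it. Matching the rate of a stably hired group is large enough.

All three use the fact that a more precise signal raises the hiring rate. This is a property of normal skills and does not follow from Bayesian hiring. A firm looking for rare, highly skilled applicants accepts many ordinary applicants who resemble them, and a better signal removes those false positives. Fewer hires then mean less data for the next round.

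We ask what the model still implies once this effect is allowed. We keep BM's firm, signal and noise update, and vary only the distribution of skill.

**Model summary.** A firm observes each applicant's skill with normal noise and hires when the posterior mean exceeds $\tau$. If it hires a mass $m$, the next noise variance is $m^{-b}$. The case $b=1$ is the usual statistical rate. In a variant with memory, the update puts weight $\alpha$ on $m^{-b}$ and weight $1-\alpha$ on the old variance. We say that skills have a *declining tail* if they have a nonincreasing density above $\tau$. Every unimodal distribution with mode at most $\tau$ qualifies.

### 1.1. Summary of Results

**Attainable dynamics.** Take any nonnegative $C^1$ map that vanishes near zero. On any bounded interval, it is a limit of rescaled hiring maps whose skill distributions tend to the standard normal in total variation and in every moment (Theorem 1). The group size grows and the hiring rate vanishes along this sequence.

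**One restriction.** Under a declining tail, precision times the hiring rate is strictly increasing in precision (Theorem 2). Every map above that obeys the weak form of this restriction is attained by symmetric unimodal skills (Corollary 1).

**Exact guarantees.** These two results give matching bounds and examples for the class of declining tails.

- Convergence is guaranteed if and only if $\alpha(1+b)\le2$ (Theorem 3).
- Without memory, a larger group is guaranteed a stable active state whenever a smaller group has one if and only if $b\le1$. For $b>1$, an arbitrarily small increase in size can cause exclusion from almost every initial state (Theorem 4).
- Without memory and for $b\le1$, suppose that hiring does not fall from any level in $[\ell,\gamma\ell]$. Then every intervention between $\ell$ and $\gamma^{1+1/b}\ell$ succeeds, and the upper endpoint cannot be raised (Theorem 5).

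**Reversals for every $b$.** One round of parity can exclude a group that was stably hired, even with nearly normal unimodal skills (Proposition 1). With two skill types and a rare high type, both a larger size and a drastic intervention can cause exclusion, at hiring rates that need not be small (Theorem 6).

### 1.2. Implications

**Interventions can be too large.** With normal skills, a regulator needs only a lower bound on the size of an intervention. In general it needs an upper bound too. A large cohort can make the firm so selective in the next round that the following cohort is too small to learn from.

**Approximate normality is not enough.** No tolerance in total variation secures BM's conclusions for all group sizes at once. The behavior of a very selective firm depends on the shape of a part of the distribution that has almost no mass.

### 1.3. Related Literature

**Statistical discrimination.** The model and the normal benchmark are due to BM; see their Theorem 1 and Propositions 1–3 and 7. Cornell and Welch (1996) and Emelianov et al. (2022) study selection when signal quality differs exogenously across groups. Komiyama and Noda (2024) study exclusion caused by insufficient exploration. Si and Zhou (2026) show that greater precision can harm a screener by inducing strategic effort. Our applicants take no actions, and precision always weakly raises the firm's current payoff. Coate and Loury (1993) and Liu et al. (2018) show that parity can backfire by changing investments or qualifications. In our examples, the skill distribution is fixed and common to all groups.

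**Noisy screening.** Azevedo et al. (2020) show that, under a fat-tailed prior, the tail density governs the acceptance cutoff and the value of a very noisy experiment. Theorem 1 uses this mechanism in reverse: we design the tail to produce a prescribed hiring map.

**One-dimensional dynamics.** Theorem 1 is in the spirit of Boldrin and Montrucchio (1986), who show that optimal growth models can generate essentially arbitrary dynamics. We obtain convergence from a theorem of Coppel (1955). Extinction from almost every initial state through overshooting is known in ecology as essential extinction (Schreiber 2003). The dynamical arguments we use are standard. Our contribution is to identify which maps Bayesian hiring can produce.

Section 2 states the model. Section 3 characterizes the attainable dynamics, and Section 4 derives the exact guarantees. Section 5 treats two skill types, and Section 6 concludes. Proofs are in the appendices.

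## 2. Model

Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and let $Q=1-\Phi$. In each period, a group supplies a mass $P>0$ of applicants whose skill $S$ has distribution $\mu$. We assume throughout that
$$\mathbb E|S|<\infty,\qquad \mathbb E S<\tau,\qquad \Pr(S>\tau)>0.$$
BM's model is the case $\mu=\mathcal N(0,1)$.

**Observation and hiring rule.** At precision $s=1/\sigma^2$, the firm observes $O=S+\sigma Z$, where $Z$ is an independent standard normal. It knows $\mu$ and $\sigma$. The hiring rate is
$$q(s)=\Pr\big(\mathbb E[S\mid O]>\tau\big),\qquad q(0)=0.$$

**Noise dynamics.** Let $q_t$ be the hiring rate and $m_t=Pq_t$ the mass hired. Given $q_0\in[0,1]$ and $b>0$, the variance follows $\sigma_{t+1}^2=m_t^{-b}$. Equivalently,
$$m_{t+1}=F(m_t),\qquad F(m)=P\,q(m^b).\tag{1}$$
We call $F$ the *hiring map*. In Theorem 3 only, we also consider the update with memory from BM's Section 6.2, where $\alpha\in(0,1]$:
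$$\sigma_{t+1}^2=\alpha\, m_t^{-b}+(1-\alpha)\sigma_t^2,\qquad t\ge 1.\tag{2}$$

**Steady states.** A steady state is a fixed point of the dynamics. It is *active* if its hiring rate is positive, and *stable* if it attracts all nearby states. A group is *excluded* if $q_t\to0$. The effect of a temporary intervention depends only on the state it leaves behind, so we identify it with a choice of $m_0$.

The following lemma gives the response of hiring to precision.

**Lemma 1.** *For each $s>0$, there is a unique $\zeta\in\mathbb R$ such that the firm hires exactly when $\sqrt s\,(O-\tau)>\zeta$. Both $\zeta$ and $q$ are real analytic in $s>0$. Moreover, $0<q(s)<1$, and $q(s)\to0$ as $s\to0$. With $W=\sqrt s\,(S-\tau)$, we have $\mathbb E[W\phi(W-\zeta)]=0$ and*
$$s\,q'(s)=-\frac12\,\mathbb E[\phi(W-\zeta)]\;\frac{\mathbb E[W^2(W-\zeta)\phi(W-\zeta)]}{\mathbb E[W^2\phi(W-\zeta)]}.\tag{3}$$

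## 3. Which Dynamics Can Arise

### 3.1. Realizing a Prescribed Map

Fix $b,\tau>0$. A *target* is a $C^1$ function $H:[0,\infty)\to[0,\infty)$, not identically zero, that vanishes near $0$ and has $n^bH(n)$ constant for large $n$. The last condition places no restriction on any bounded interval.

Given a target, define
$$\psi(y)=y^{-2}H(|y|^{-2/b}),$$
extended continuously at $y=0$. This function is even, $C^1$, and supported in $[-K,K]$ for some $K\ge1$. For large $z$, let $\nu_z$ be the measure with density
$$x\mapsto \tau\phi(z)z^{-5}\,\psi(x/z^3).$$
Its mass is $\varepsilon_z=\tau\phi(z)z^{-2}\int\psi$. For any $\rho_z\in[0,1]$, take the skill distribution
$$\mu_z=(1-\varepsilon_z)\,\mathcal N(0,\rho_z^2)+\nu_z.\tag{4}$$

Let $q_z$ be its hiring rate function, and set
$$H_z(n)=\frac{q_z(n^b/z^4)}{Q(z)},\qquad P_z=\frac{z^{-4/b}}{Q(z)}.$$
For a group of size $\kappa P_z$, measure hires by $n_t=z^{4/b}m_t$. Then (1) becomes
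$$n_{t+1}=\kappa H_z(n_t),\qquad q_t=n_tQ(z)/\kappa.\tag{5}$$

**Theorem 1.** *For every target $H$, the following hold as $z\to\infty$.*

*(a) For every $L$, $\sup_{0<n\le L}|H_z(n)-H(n)|/n\to0$. Also, $H_z'\to H'$ uniformly on compact subsets of $\{H>0\}$.*

*(b) If $\rho_z=0$, then $H_z\to H$ uniformly on $[0,\infty)$.*

*(c) One can choose $\rho_z>0$ so that $\mu_z$ has mean $0$ and variance $1$, and tends to $\mathcal N(0,1)$ in total variation and in every moment.*

*(d) If $n^bH(n)$ is nondecreasing, then $\mu_z$ is symmetric and unimodal, and so has a declining tail.*

To see why, consider a precision at which the target is positive. The firm's cutoff lies about $z$ noise standard deviations above zero. Almost everyone it hires is an ordinary applicant with a lucky signal. The number of such applicants it tolerates is set by the density of exceptional applicants near the cutoff. As the precision changes, the cutoff moves through the tail, and the hiring rate traces out the density we placed there.

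### 3.2. The Restriction Imposed by a Declining Tail

**Theorem 2.** *If skills have a declining tail, then $s\,q'(s)>-q(s)$ for every $s>0$. Consequently, $m^bF(m)$ is strictly increasing.*

Doubling the precision therefore never halves the hiring rate. The theorem needs no shape assumption below $\tau$.

The proof bounds the two factors in (3) separately. This reduces the claim to the following inequality for the standard normal distribution.

**Lemma 2.** *For every real $x$,*
$$\big(\phi(x)-xQ(x)\big)\big(\phi(x)+x\Phi(x)\big)<\Phi(x)Q(x).$$

Weak monotonicity survives rescaling and pointwise limits. Theorems 1 and 2 therefore give a characterization.

**Corollary 1.** *A target $H$ is a pointwise limit of rescaled hiring maps $n\mapsto F_k(c_kn)/c_k$, with $c_k>0$ and each $F_k$ generated by skills with a declining tail, if and only if $n^bH(n)$ is nondecreasing.*

Targets equal to $n^{-b}$ on an interval show that the elasticity bound $-1$ cannot be improved.

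## 4. Steady State Convergence Analysis

Fix $\tau>0$. We say that an outcome occurs *arbitrarily near the normal* if, for every $\delta>0$, it occurs for suitable group sizes and some skill distribution that

- has a symmetric unimodal density,
- has mean $0$ and variance $1$, and
- is within $\delta$ of $\mathcal N(0,1)$ in total variation.

BM show that the weight $\alpha$ has no effect on convergence under normal skills. For declining tails, it enters the exact condition.

**Theorem 3.** *Consider the update (2).*

*(a) If $\alpha(1+b)\le2$ and skills have a declining tail, the hiring rate converges for every group size and initial state.*

*(b) If $\alpha(1+b)>2$, an attracting cycle between two distinct positive hiring rates occurs arbitrarily near the normal.*

From here on we use the baseline update (1).

### 4.1. Impact of Group Size

**Theorem 4.** *(a) Let $b\le1$, and let skills have a declining tail. If a group of size $P$ has an active steady state, then every larger group has a stable active steady state.*

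*(b) Let $b>1$ and $\kappa>1$. There are a size $P$ and a symmetric unimodal skill distribution, with an atom at zero, such that a group of size $P$ has a stable active steady state, while a group of size $\kappa P$ is excluded from Lebesgue-almost every initial hiring rate.*

In part (b), the larger group is excluded by overshooting. Its large cohorts make the firm's signal so precise that the next cohort falls below the level needed for recovery. A temporary intervention can prevent this only by leaving the state in a set of measure zero.

### 4.2. Interventions: How Drastic Is Safe

Suppose a regulator knows a range of hiring levels from which hiring does not fall. With normal skills, every intervention above the bottom of this range succeeds. The next theorem gives the exact guarantee for declining tails.

**Theorem 5.** *Let $b\le1$ and $\gamma>1$.*

*(a) Suppose skills have a declining tail and $F(m)\ge m$ on $[\ell,\gamma\ell]$, where $\ell>0$. Then from every $m_0\in[\ell,\gamma^{1+1/b}\ell]$, hiring stays at or above $\ell$ and converges to an active steady state.*

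*(b) For every $\theta>\gamma^{1+1/b}$, the following occurs arbitrarily near the normal: for some $\ell>0$, $F(m)>m$ on $[\ell,\gamma\ell]$, but the group is excluded from $m_0=\theta\ell$.*

At $b=1$, for example, a self-sustaining range $[\ell,2\ell]$ guarantees success up to $4\ell$ and no further.

**4.2.1. Demographic parity can cause exclusion.** BM's Proposition 3 shows that parity with a stably hired group leads to the active state whenever that state exists. Near the normal, parity can instead remove a group from an active state it already occupies.

**Proposition 1.** *Let $b>0$, $\kappa>1$ and $\eta>0$. The following occurs arbitrarily near the normal. Groups A and B have the same skill distribution, and $P(A)=\kappa P(B)$. They occupy stable active steady states with*
$$q_*(B)<q_*(A)<(1+\eta)\,q_*(B).$$
*If B's hiring rate is raised to $q_*(A)$ for one round, then B is excluded.*

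Thus the difference in size and the relative increase required by parity can both be arbitrarily small.

## 5. Extension: What If There Are Only Two Skill Types?

The examples above use designed tails, very large groups and very small hiring rates. The reversals for group size and drastic interventions also occur with two types, at any hiring rate below one half. Here the tail is not declining, and the reversals occur for every $b$.

Fix $r\in(0,1/2)$ and define $z>0$ by $Q(z)=r$. Let $S=1$ with probability $p$ and $S=0$ otherwise. Choose the threshold and a reference size by
$$\frac{\tau}{1-\tau}=e^{z^2/2}\frac{p}{1-p},\qquad P=\frac{z^{2/b}}{r}.$$
The firm hires when the signal multiplies the odds of the high type by more than $e^{z^2/2}$. For small $p$, this describes a firm that accepts long odds because a success is very valuable.

**Theorem 6.** *For every $b>0$ and $r\in(0,1/2)$, there is $\kappa_0>1$ with the following property. Fix $\kappa\ge\kappa_0$ and $\theta>\exp\big(8/(b^2z^2)\big)$. For all sufficiently small $p$:*

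*(a) A group of size $P$ has a stable active steady state, whose hiring rate tends to $r$ as $p\to0$.*

*(b) The same group is excluded from every $q_0\in[\theta r,1]$.*

*(c) A group of size $\kappa P$ is excluded from Lebesgue-almost every $q_0\in[0,1]$.*

For example, take $b=1$, $z=2$ and $p$ small. An intervention that sets the hiring rate near $2.3\%$ has a permanent benefit. One that sets it at $17\%$ or more ends in exclusion.

## 6. Conclusion

For skills with a declining tail, the feedback loop obeys one inequality: the hiring rate falls less than proportionally as precision rises. At the usual statistical rate $b=1$, this is exactly enough to preserve convergence and to keep larger groups viable. It is not enough to make drastic interventions or demographic parity safe. We have treated groups that face a fixed threshold. The corresponding limits for groups that compete for a fixed capacity remain open.

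## References

E. M. Azevedo, A. Deng, J. L. Montiel Olea, J. Rao, and E. G. Weyl. A/B testing with fat tails. *Journal of Political Economy*, 128(12), 2020.

J. Baek and A. Makhdoumi. The feedback loop of statistical discrimination. Working paper.

M. Boldrin and L. Montrucchio. On the indeterminacy of capital accumulation paths. *Journal of Economic Theory*, 40(1):26–39, 1986.

S. Coate and G. C. Loury. Will affirmative-action policies eliminate negative stereotypes? *American Economic Review*, 83(5):1220–1240, 1993.

W. A. Coppel. The solution of equations by iteration. *Proceedings of the Cambridge Philosophical Society*, 51:41–43, 1955.

B. Cornell and I. Welch. Culture, information, and screening discrimination. *Journal of Political Economy*, 104(3):542–571, 1996.

V. Emelianov, N. Gast, K. P. Gummadi, and P. Loiseau. On fair selection in the presence of implicit and differential variance. *Artificial Intelligence*, 302:103609, 2022.

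J. Komiyama and S. Noda. On statistical discrimination as a failure of social learning: A multiarmed bandit approach. *Management Science*, 2024.

L. T. Liu, S. Dean, E. Rolf, M. Simchowitz, and M. Hardt. Delayed impact of fair machine learning. In *International Conference on Machine Learning*, pages 3150–3158, 2018.

E. S. Phelps. The statistical theory of racism and sexism. *American Economic Review*, 62(4):659–661, 1972.

S. J. Schreiber. Allee effects, extinctions, and chaotic transients in simple population models. *Theoretical Population Biology*, 64(2):201–209, 2003.

S. Si and Y. Zhou. Pitfall of precision in noisy signaling. arXiv:2605.13039, 2026.

## Appendix A: Proofs for Sections 2 and 3

### Proof of Lemma 1

Let $X=S-\tau$ and $N_k(u,s)=\mathbb E[X^ke^{uX-sX^2/2}]$. The integrands are bounded in $X$, locally uniformly in complex $(u,s)$ with $\operatorname{Re}s>0$. Hence each $N_k$ is analytic.

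By Bayes' rule, the firm hires exactly when $N_1(s(O-\tau),s)>0$. We have $\partial_uN_1=N_2>0$. Since $X$ takes both signs, $N_1\to\pm\infty$ as $u\to\pm\infty$. So $N_1(\cdot,s)$ has a unique root $u(s)$. This root is analytic and satisfies $u'=N_3/(2N_2)$.

Put $\zeta=u(s)/\sqrt s$. Since $\phi(W-\zeta)=\phi(\zeta)e^{uX-sX^2/2}$, we obtain $\mathbb E[W\phi(W-\zeta)]=0$ and
$$2s\,\zeta'=\sqrt s\,\frac{N_3}{N_2}-\zeta=\frac{\mathbb E[W^2(W-\zeta)\phi(W-\zeta)]}{\mathbb E[W^2\phi(W-\zeta)]}.$$
The hiring rate is $q=\mathbb E\Phi(W-\zeta)\in(0,1)$. Differentiating gives
$$s\,q'=\mathbb E\big[\phi(W-\zeta)(W/2-s\zeta')\big].$$
The term containing $W/2$ has mean zero, which proves (3). The right side of (3) is analytic, so $q$ is analytic.

Finally, fix $c\in\mathbb R$. We have $e^{c\sqrt sX-sX^2/2}\le e^{c^2/2}$, so dominated convergence gives $N_1(c\sqrt s,s)\to\mathbb EX<0$ as $s\to0$. Hence $\zeta>c$ for small $s$, and $\limsup_{s\to0}q(s)\le Q(c)$. Let $c\to\infty$. ■

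### Proof of Theorem 1

We drop the subscript $z$ from $\varepsilon$, $\rho$ and $\nu$. Put
$$y=n^{-b/2},\qquad \sigma=z^2y,\qquad v=\sqrt{\sigma^2+\rho^2},\qquad h(y)=y^2\psi(y)=H(n).$$
All estimates are uniform in $\rho\in[0,1]$. Let $\phi_\sigma$ denote the density of $\mathcal N(0,\sigma^2)$.

The firm hires at signal $o$ exactly when
$$(1-\varepsilon)\Big(\frac{\rho^2o}{v^2}-\tau\Big)\phi_v(o)+\int(x-\tau)\phi_\sigma(o-x)\,\nu(dx)>0.\tag{6}$$
Write $o=v\xi$ and multiply by $v/(\tau\phi(z))$. The condition becomes
$$A(\xi,y)\,\frac{\phi(\xi)}{\phi(z)}<J(\xi,y),\tag{7}$$
where
$$A=(1-\varepsilon)\Big(1-\frac{\rho^2\xi}{\tau v}\Big),\qquad J=\frac v{z^2}\,\mathbb E\big[(Y-\tau z^{-3})\psi(Y)\big],\qquad Y=\frac{v\xi+\sigma Z}{z^3}.$$
By Lemma 1, (7) holds exactly above a smooth cutoff $\xi_*(y)$. Let $\Psi(x)=\int_x^\infty\psi$, and let $Y_*$ be $Y$ evaluated at $\xi_*$. Then
$$H_z(n)=(1-\varepsilon)\frac{Q(\xi_*)}{Q(z)}+\frac{\tau\phi(z)}{z^2Q(z)}\,\mathbb E\Psi(Y_*).\tag{8}$$
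Because $Q(z)\sim\phi(z)/z$, the second term is $O(1/z)$ uniformly in $y$.

**Step 1: values on compact sets.** Let $y$ range over a compact subset of $(0,\infty)$, and let $|\xi-z|\le1$. Then $v/z^2\to y$ and $Y=y+O((1+|Z|)/z)$. Hence $A\to1$ and $J\to h(y)$ uniformly.

For $\lambda>0$, put $\xi_\lambda=z-(\log\lambda)/z$. Both $\phi(\xi_\lambda)/\phi(z)$ and $Q(\xi_\lambda)/Q(z)$ tend to $\lambda$, uniformly for $\lambda$ in compact subsets of $(0,\infty)$.

Fix $\delta>0$. For large $z$, (7) fails at $\xi_{h(y)+\delta}$. If $h(y)\ge2\delta$, it holds at $\xi_{h(y)-\delta}$. Therefore
$$h(y)-2\delta-o(1)\le \frac{Q(\xi_*)}{Q(z)}\le h(y)+\delta+o(1).$$
By (8), $H_z\to H$ uniformly on compact subsets of $(0,\infty)$. On compact subsets of $\{h>0\}$, the same brackets give $\xi_*=z+O(1/z)$.

**Step 2: derivatives.** In the region of Step 1,
$$\frac{\partial_yv}{z^2}\to1,\qquad \partial_\xi Y=O(1/z),\qquad \partial_yY=1+O\big((1+|Z|)/z\big).$$
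The functions $\psi(x)$ and $x\psi(x)$ have bounded, uniformly continuous derivatives. It follows that $\partial_\xi J\to0$ and $\partial_yJ\to h'(y)$ uniformly. Direct differentiation also gives $\partial_\xi A\to0$ and $\partial_yA\to0$.

Now restrict to a compact subset of $\{h>0\}$. Equality holds in (7) at $\xi_*$. Taking logarithms and differentiating gives
$$(\xi_*+o(1))\,\xi_*'=-h'/h+o(1).$$
Since $\phi(\xi_*)/(\xi_*Q(z))\to h$, the derivative in $y$ of the first term of (8) tends to $h'$. We also have $\mathbb E|dY_*/dy|=O(1)$, so the derivative of the second term is $O(1/z)$. Changing variables from $y$ to $n$ gives $H_z'\to H'$.

**Step 3: small $n$.** Let $y\ge8K$, so that $H(n)=0$. We show that the firm rejects at the signal $o_0=z^3y^2/(3K)$.

For large $z$, uniformly in such $y$, we have $v/\sigma\le4/3$ and $\rho^2o_0/v^2\le1/(3Kz)\le\tau/2$. For $|x|\le Kz^3$,
$$\frac{\phi_\sigma(o_0-x)}{\phi_v(o_0)}\le\frac v\sigma\, e^{o_0x/\sigma^2}\le2e^{z^2/3}.$$
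The left side of (6), divided by $\phi_v(o_0)$, is thus at most
$$-(1-\varepsilon)\tau/2+2\varepsilon Kz^3e^{z^2/3}.$$
This is negative for large $z$, because $\varepsilon=O(e^{-z^2/2})$.

Put $t=y/(4K)\ge2$. Both $o_0/v$ and $(o_0-Kz^3)/\sigma$ are at least $zt$. The hiring rate is therefore at most $Q(zt)$. Since $Q/\phi$ is decreasing,
$$H_z(n)\le e^{-z^2(t^2-1)/2}\le\exp\Big(-\frac{3z^2}{128K^2}\,n^{-b}\Big).$$
So $H_z(n)/n\to0$ uniformly on $0<n\le(8K)^{-2/b}$. Together with Steps 1 and 2, this proves (a).

**Step 4: large $n$ when $\rho=0$.** Here $A=1-\varepsilon$ and $J\le My$, where $M=\max_x x\psi(x)$. Fix $\delta>0$. For large $z$ and all $y\le\delta/(2M)$, (7) fails at $\xi_\delta$. On this range, $H_z\le\delta+o(1)$ uniformly, and $H\le\delta/2$. Together with (a), this proves (b).

**Step 5: the distribution.** Let $V=\int x^2\,\nu(dx)$, which is a positive constant times $\varepsilon z^6$. For large $z$ we have $\varepsilon<V<1$, and $V\to0$. Take $\rho^2=(1-V)/(1-\varepsilon)$. Then $\rho\in(0,1)$, $\rho\to1$, and the symmetric distribution $\mu_z$ has variance $1$. Also, $\int|x|^k\nu(dx)\le\varepsilon(Kz^3)^k\to0$ for every $k\ge0$. This proves (c).

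If $n^bH(n)$ is nondecreasing, then $\psi$ is nonincreasing on $[0,\infty)$. Both components of (4) are then symmetric and unimodal, which proves (d). ■

### Proof of Lemma 2

Let $\Delta=\Phi Q-(\phi-xQ)(\phi+x\Phi)$. This function is even, so it suffices to consider $x\ge0$. Differentiation gives
$$\tfrac12\Delta'=\phi\,(Q-\Phi)+x\Phi Q,\qquad \tfrac12\Delta''=\Phi Q-2\phi^2,\qquad \tfrac12\Delta'''=\phi E,$$
where $E=4x\phi+Q-\Phi$. Each of $\Delta$, $\Delta'$ and $\Delta''$ tends to $0$ at infinity.

We have $E(0)=0$, $E'=2\phi\,(1-2x^2)$ and $E(\infty)=-1$. So $E$ is first positive and then negative. Thus $\Delta''$ first increases and then decreases to $0$. Since $\Delta''(0)=1/2-2/\pi<0$, it is first negative and then positive.

It follows that $\Delta'$ decreases from $\Delta'(0)=0$ and then increases to $0$. So $\Delta'<0$ on $(0,\infty)$, and $\Delta$ decreases strictly to $0$. Hence $\Delta>0$. ■

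### Proof of Theorem 2

Fix $s$. Write (3) as $sq'=-\frac12 BD$, where $B=\mathbb E\phi(W-\zeta)$ and $D$ is the ratio in (3).

**Bounding $B$.** The function $R(x)=\Phi(x)/\phi(x)=\int_0^\infty e^{xt-t^2/2}dt$ is convex. Reweight the law of $W$ by $\phi(W-\zeta)/B$. By Lemma 1, $W$ has mean zero under this law. Jensen's inequality gives
$$q=\mathbb E\big[\phi(W-\zeta)R(W-\zeta)\big]\ge B\,R(-\zeta)=B\,\frac{Q(\zeta)}{\phi(\zeta)}.\tag{9}$$

**Bounding $D$.** Let $I_k=\int_0^\infty w^k\phi(w-\zeta)\,dw$. Integration by parts gives
$$I_1=\phi(\zeta)+\zeta\Phi(\zeta),\qquad I_2=\zeta I_1+\Phi(\zeta),\qquad I_3=\zeta I_2+2I_1.$$
Put $w_0=I_3/I_2>0$ and $g(w)=w^2(w-w_0)\phi(w-\zeta)$. Then $\int_0^\infty g=0$, with $g\le0$ below $w_0$ and $g\ge0$ above it. On $(0,\infty)$, $W$ has a nonincreasing density $f$. Hence
$$\mathbb Eg(W)\le\int_0^\infty gf=\int_0^\infty g(w)\big(f(w)-f(w_0)\big)\,dw\le0.$$
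This says that $D\le w_0-\zeta=2I_1/I_2$.

**Combining the bounds.** Lemma 2 states that $(\phi(\zeta)-\zeta Q(\zeta))I_1<\Phi(\zeta)Q(\zeta)$. Equivalently, $I_1/I_2<Q(\zeta)/\phi(\zeta)$. With (9), we obtain
$$sq'\ge-B\,\frac{I_1}{I_2}>-B\,\frac{Q(\zeta)}{\phi(\zeta)}\ge-q.$$
So $sq(s)$ is strictly increasing. The last claim follows because $m^bF(m)=P\,s\,q(s)$ at $s=m^b$. ■

## Appendix B: Proofs for Section 4

### B.1. Preliminary Results

We use two consequences of Theorem 1(a), both valid for large $z$.

- **Persistence.** Suppose the limiting dynamics have a periodic orbit on which $H>0$, and the product of derivatives along it has absolute value below one. Then the actual dynamics have a nearby attracting periodic orbit. Indeed, the return map remains a contraction of a small interval into itself.
- **Exclusion.** If $H=0$ on $[0,n_0]$, then $H_z(n)\le n/2$ there. A group of size $P_z$ that enters this interval is excluded.

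Several targets below are specified on finitely many disjoint closed intervals. In each case, $n^bH(n)$ is nondecreasing on each interval and increases strictly across each gap. We extend it to a nondecreasing $C^1$ function that is zero near the origin and eventually constant. Parts (c) and (d) of Theorem 1 then give examples arbitrarily near the normal.

We also need a standard escape argument.

**Lemma 3.** *Let $G:\mathbb R\to\mathbb R$ be $C^1$, let $I=[a,a']$, and let $J_1,J_2$ be intervals. Suppose that:*

*(i) $G(w)<w$ for $w\le a$, and $G(w)<a$ for $w\ge a'$;*

*(ii) $I\cap G^{-1}(I)\subseteq J_1\cup J_2$;*

*(iii) $|G'|\ge\beta_i>0$ on $J_i$, where $1/\beta_1+1/\beta_2<1$.*

*Then the iterates $G^t(w)$ tend to $-\infty$ for almost every $w$.*

*Proof.* By (i), an orbit outside $I$ is below $a$ after at most one more step. It then decreases. It tends to $-\infty$ because there is no fixed point below $a$.

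Let $E_t$ be the set of points whose iterates $0,\dots,t$ all lie in $I$. By (ii), $E_{t+1}\subseteq(J_1\cup J_2)\cap G^{-1}(E_t)$. By (iii), $G$ is monotone on each $J_i$, and the Lebesgue measures satisfy
$$|E_{t+1}|\le(1/\beta_1+1/\beta_2)\,|E_t|.$$
So $\bigcap_tE_t$ has measure zero. ■

### B.2. Main Proofs

**Proof of Theorem 3.** Put $\beta=1-\alpha$. For $t\ge0$ with $\beta e^t<1$, define
$$\Lambda(t)=\log\frac{e^t-\beta}{1-\beta e^t}.$$
Then $\Lambda(0)=0$. Convexity of $t\mapsto1/(1-\beta e^t)$ gives
$$\Lambda'(t)=\frac1{1-\beta e^{-t}}+\frac1{1-\beta e^t}-1\ \ge\ \Lambda'(0)=\frac2\alpha-1.\tag{10}$$

(a) In terms of precision, the update is
$$T(s)=\big(\alpha(Pq(s))^{-b}+\beta/s\big)^{-1},\qquad T(0)=0.$$
By Lemma 1, $T$ is continuous. It maps $[0,L]$ into itself for every $L\ge P^b$. Coppel's theorem states that if a continuous self-map of a compact interval has no point of least period two, then every orbit converges. It therefore suffices to rule out such points. Zero is fixed, so it is not one.

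Let $f(x)=(Pq(1/x))^{-b}$. Suppose the variance alternates between $x$ and $rx$, where $r>1$. Then
$$\alpha f(x)=(r-\beta)x,\qquad \alpha f(rx)=(1-\beta r)x.$$
In particular, $\beta r<1$. By (10) and the assumption $b\le2/\alpha-1$,
$$f(x)/f(rx)=e^{\Lambda(\log r)}\ge r^b.$$
But Theorem 2 gives $q(1/(rx))<r\,q(1/x)$, so $f(x)/f(rx)<r^b$. This is a contradiction.

(b) Now $\Lambda'(0)<b$. Choose $r>1$ with $\beta r<1$ and $\Lambda(\log r)<b\log r$. Let $H$ be constant near each of $1$ and $r^{-1/b}$, with
$$H(1)^{-b}=\frac{r-\beta}\alpha,\qquad H(r^{-1/b})^{-b}=\frac{1-\beta r}\alpha.$$
The choice of $r$ says that $r^{-1}H(r^{-1/b})<H(1)$. So $H$ extends to a target with $n^bH(n)$ nondecreasing.

For size $P_z$, the scaled variance $x=\sigma^2/z^4$ follows
$$x\mapsto\alpha H_z(x^{-1/b})^{-b}+\beta x.$$
The limiting map exchanges $1$ and $r$, and has derivative $\beta<1$ at both points. This cycle persists. Its two hiring rates differ because $H(1)\ne H(r^{-1/b})$. ■

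**Proof of Theorem 4.** (a) Let $m_*$ be an active steady state for size $P$, and let $F$ be the hiring map for a size $P'>P$. The analytic function $F(m)-m$ is positive at $m_*$ and negative at $P'$. It has finitely many zeros in between, so it changes sign from positive to negative at some zero $m'$.

At that point $F'(m')\le1$, and Theorem 2 gives $F'(m')>-b\ge-1$. If $|F'(m')|<1$, then $m'$ is stable. If $F'(m')=1$, then $F$ is increasing near $m'$. The sign change then makes nearby orbits converge monotonically to $m'$.

(b) Put $\lambda=\log\kappa$. Choose $\beta>1$ with $(b-1)(\beta-1)>1$, which is equivalent to $1/b+1/\beta<1$. Let $T(w)=\min\{\beta w,-bw\}$.

Choose $a$ slightly below $-\lambda/(\beta-1)$ and $a'$ slightly below $\lambda$. Since $\lambda(1-b)<-\lambda/(\beta-1)$, we can arrange that
$$a<0<a'<\lambda,\qquad \lambda+\beta a<a,\qquad \lambda-ba'<a.\tag{11}$$
Choose $0<\delta<\min\{-a,a'\}$ such that $\lambda+T>a'$ on $[-\delta,\delta]$.

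Smooth the corner of $T$ by setting
$$T_M(w)=\int_0^w\max\{-b,\min\{\beta,-Mt\}\}\,dt.$$
Then $T_M\to T$ uniformly as $M\to\infty$. Let $\chi\ge0$ be a nondecreasing $C^1$ function that vanishes near $0$ and equals $1$ on $[e^a,\infty)$. Define
$$H(n)=\chi(n)\exp T_M(\log n).$$
This is a target with $n^bH(n)$ nondecreasing, $H(1)=1$ and $H'(1)=0$.

Fix $M$ large. By (11) and the choice of $\delta$,
$$\sup_{0<n\le e^a}\frac{\kappa H(n)}n<1,\qquad \sup_{n\ge e^{a'}}\kappa H(n)<e^a,\qquad \min_{|\log n|\le\delta}\kappa H(n)>e^{a'}.$$
Moreover, $\log H(e^w)$ has slope $\beta$ on $J_1=[a,-\delta]$ and slope $-b$ on $J_2=[\delta,a']$.

Apply Theorem 1 with $\rho_z=0$. For size $P_z$, the stable fixed point at $1$ persists. For large $z$, the three displayed inequalities hold with $H_z$ in place of $H$, and the slopes on $J_1$ and $J_2$ converge uniformly. Thus $G(w)=\log(\kappa H_z(e^w))$ satisfies Lemma 3. By (5), a group of size $\kappa P_z$ is excluded from almost every initial rate. ■

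**Proof of Theorem 5.** (a) Since $b\le1$, Theorem 2 shows that $mF(m)$ is increasing.

We first show that if $m_1\ge m_0>0$, then $m_t\ge m_0$ for all $t$. Assume this holds through time $t$. If $m_t=m_0$, then $m_{t+1}=m_1\ge m_0$. Otherwise, let $j<t$ be the first index with $m_{j+1}\ge m_t$. Then $m_0\le m_j<m_t$, so
$$m_tm_{t+1}\ge m_jm_{j+1}\ge m_0m_t.$$
This completes the induction.

Next, $F\ge\ell$ on $I=[\ell,\gamma^{1+1/b}\ell]$. This holds by assumption for $m\le\gamma\ell$. For larger $m\in I$, Theorem 2 gives
$$F(m)\ge(\gamma\ell/m)^bF(\gamma\ell)\ge\ell.$$
An orbit starting in $I$ therefore stays in $I$ for as long as it decreases. Once it fails to decrease, it never falls below its value at that time. So it stays at or above $\ell$, and it converges by Theorem 3(a).

(b) Choose $\delta\in(0,1)$ with $\gamma+\delta<\theta$ and $(\gamma+\delta)^{1+b}\theta^{-b}<1-\delta$. Specify
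$$H(n)=\begin{cases}0,& n\le1-\delta,\\ \gamma+\delta,&1\le n\le\gamma,\\ (\gamma+\delta)^{1+b}n^{-b},& n\ge\gamma+\delta.\end{cases}$$
Take size $P_z$ and $\ell=z^{-4/b}$. For large $z$, we have $H_z(n)>n$ on $[1,\gamma]$ and $H_z(\theta)<1-\delta$. So the group is excluded from $n_0=\theta$. This initial state is feasible, since its hiring rate $\theta Q(z)$ is below one for large $z$. ■

**Proof of Proposition 1.** Choose $r\in(1,1+\eta)$ and $c\in(r^{-b/2},1)$. Let $H$ equal

- $0$ on $[0,c]$,
- $1$ near $n=1$,
- $r^{-b/2}$ near $n=r$, and
- $r$ near $n=\kappa r$.

At the three points $1$, $r$ and $\kappa r$, the values of $n^bH(n)$ are $1<r^{b/2}<\kappa^br^{1+b}$. So the required monotone extension exists.

Take $P(B)=P_z$ and $P(A)=\kappa P_z$. By persistence, the groups have stable steady states $n_B\to1$ and $n_A\to\kappa r$. By (5),
$$\frac{q_*(A)}{q_*(B)}=\frac{n_A}{\kappa n_B}\to r.$$
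Parity moves B to the state $n_A/\kappa$. Its next state is $H_z(n_A/\kappa)$, which tends to $r^{-b/2}<c$. Hence B is excluded for large $z$. ■

## Appendix C: Proof of Theorem 6

The log-likelihood ratio of the high type is $sO-s/2$, and the firm hires when it exceeds $z^2/2$. Write $s=z^2e^w$. The low type is hired with probability $Q(z\cosh(w/2))$, and the high type with probability $Q(-z\sinh(w/2))$.

Consider a group of size $\kappa P$, where for now $\kappa\ge1$ is arbitrary. The initial rate $q_0$ gives the state $w=b\log(\kappa q_0/r)$. The state then evolves by
$$G_p(w)=b\log\Big(\frac\kappa r\Big[(1-p)\,Q\big(z\cosh\tfrac w2\big)+p\,Q\big(-z\sinh\tfrac w2\big)\Big]\Big).$$
As $p\to0$, $G_p\to G_0$ in $C^1$ on compact sets.

Put $\lambda=b\log\kappa$ and $k=bz^2/8$. The function $G_0$ is even, with $G_0(0)=\lambda$. Using $\phi(x)/Q(x)>x$, we get for $w\ge0$
$$G_0'(w)\le-\frac{bz^2}4\sinh w\le-2kw,\qquad G_0(w)\le\lambda-kw^2.\tag{12}$$

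**Claim.** *If $U>0$ and $\lambda-kU^2<-U$, then for small $p$, $G_p$ satisfies condition (i) of Lemma 3 with $I=[-U,U]$.*

For $w\ge U$,
$$e^{G_p(w)/b}\le e^{(\lambda-kU^2)/b}+p\kappa/r,$$
which is below $e^{-U/b}$ for small $p$.

For $w\le-U$, note that $kU>1$. Hence (12) gives $G_0(w)-w\le\lambda-kU^2+U<0$, and
$$e^{(G_p(w)-w)/b}\le e^{(\lambda-kU^2+U)/b}+\frac{p\kappa}r\,\sup_{u\le0}\,e^{-u/b}Q\big(-z\sinh\tfrac u2\big).$$
The supremum is finite, so the right side is below one for small $p$. This proves the claim.

(a) For size $P$, we have $\lambda=0$, so $G_0(0)=G_0'(0)=0$. For small $p$, $G_p$ therefore has a stable fixed point that tends to $0$. Its hiring rate tends to $r$.

(b) Again $\lambda=0$. Take $U=b\log\theta$. The assumption on $\theta$ says that $kU>1$, so the claim applies. If $q_0\ge\theta r$, the initial state is at least $U$. The next state is below $-U$, and the orbit then decreases to $-\infty$.

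(c) Put $\delta=2/k$ and $U=\lambda/2$. The function $G_0-\lambda$ does not depend on $\lambda$. So for all sufficiently large $\lambda$,
$$\delta<U,\qquad \lambda-kU^2<-U,\qquad \min_{|w|\le\delta}G_0(w)>U.$$
Choose $\kappa_0$ so that these inequalities hold for every $\kappa\ge\kappa_0$.

By (12), $|G_0'|\ge4$ when $|w|\ge\delta$. For small $p$, it follows that $G_p>U$ on $[-\delta,\delta]$, and that $|G_p'|\ge3$ on $J_1=[-U,-\delta]$ and $J_2=[\delta,U]$. Together with the claim, this verifies Lemma 3 with $\beta_1=\beta_2=3$. The group is therefore excluded from almost every initial rate. ■
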